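\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[colorlinks,citecolor=blue,linkcolor=red]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}{Fact}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathbb K}
\newcommand{\prob}[1]{\mathbb P\left(#1\right)}
\newcommand{\dotp}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\nm}[1]{\left\|#1\right\|_{L_2}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf 1}
\newcommand{\free}{\mathrm{free}}
\newcommand{\eps}{\varepsilon}

\title{On Bernstein's Inequality with the Weak Variance\\ for Self-Adjoint Operators}
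\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a version of Bernstein's inequality for random matrices in which the logarithm of the effective rank multiplies the weak variance instead of the matrix variance.
For every centered self-adjoint Gaussian matrix $G$ it reads
\[
\E\|G\|\le K\Big(\sigma\sqrt{\log(e+v^2/\sigma^2)}+\sigma_*\sqrt{\log(er)}\Big),
\]
where $\sigma^2$ and $r$ are the norm and the effective rank of $\E G^2$, $\sigma_*^2$ is the weak variance, and $v^2$ is the largest eigenvalue of the covariance of the entries.
The bound without the first logarithm had been conjectured and is known to be false. We show that this logarithm repairs it and has the optimal order.
We also obtain the leading constant predicted by free probability with no dimension factor attached to $v$, and we extend the two-sided dimension-free estimate of R.~Lata\l a, R.~van Handel and P.~Youssef to Gaussian matrices with dependent entries.
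\end{abstract}

\noindent\textbf{Keywords:} Bernstein's inequality, random matrix, weak variance, effective rank, intrinsic freeness.

\section{Introduction}

Let $S=\sum_{i=1}^n X_i$ be a sum of independent, centered, self-adjoint $d\times d$ random matrices with $\|X_i\|\le U$, and let $\sigma^2=\|\E S^2\|$.
The standard tool for bounding $\|S\|$ is the matrix Bernstein inequality \cite{AW,Oli,Tro12}, which differs from the scalar one by a factor $d$.
After earlier work of D.~Hsu, S.~Kakade and T.~Zhang \cite{HKZ}, S.~Minsker \cite{Min} showed that $d$ can be replaced by the effective rank $r=\tr(\E S^2)/\sigma^2$:
\begin{equation}\label{eq:minsker}
\prob{\|S\|>t}\le 14\,r\exp\left(-\frac{t^2/2}{\sigma^2+Ut/3}\right)\qquad\text{if } t^2\ge\sigma^2+Ut/3 .
\end{equation}
Better constants and versions for heavy tails are now available \cite{MTR,JMSW}.
All these bounds on $\|S\|$ contain a term of order $\sigma\sqrt{\log (er)}$.

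This term is often too large. When $S$ is Gaussian, the fluctuations of $\|S\|$ are controlled by the \emph{weak variance} $\sigma_*^2=\sup\E\dotp{Sx}{y}^2$, where $x,y$ are unit vectors, and $\sigma_*^2$ can be as small as $\sigma^2/d$.
It is natural to hope that the logarithm should be attached to $\sigma_*$ only:
\begin{equation}\label{eq:conj}
\E\|S\|\overset{?}{\le} K\big(\sigma+\sigma_*\sqrt{\log d}\,\big).
\end{equation}
A.~Bandeira and R.~van Handel \cite{BvH} proved \eqref{eq:conj} for Gaussian matrices with independent entries. The general Gaussian case was proposed in \cite{Tro18,vH,Ban} and disproved by A.~Bandeira, M.~Boedihardjo and R.~van Handel \cite[Section 8]{BBvH}.
The general bounds that replaced it attach the logarithm to larger parameters.
Let $v^2\ge\sigma_*^2$ be the largest eigenvalue of the covariance of the entries of $S$. For Gaussian $S$ it was shown in \cite{BBvH} that
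$\E\|S\|\le\|S_{\free}\|+K\sqrt{\sigma v}\,(\log d)^{3/4}$, where $\|S_\free\|\le2\sigma$ is the value predicted by free probability.
Recently, A.~Bandeira, D.~Kunisky, P.~Nizi\'c-Nikolac, L.~Pesenti and R.~Wang \cite{BKN} proved that
$\E\|S\|\le2\sigma+6\kappa\sqrt{\log d}$, where $\kappa\in[\sigma_*,\min(\sigma,v)]$ measures commutativity, and that $\E\|S\|\le(1+o(1))\|S_\free\|$ when $v\sqrt{\log d}=o(\sigma)$.
Such bounds transfer to general sums by the results of \cite{BrvH,Tro26}.
When $v$ and $\kappa$ are comparable with $\sigma$, they give only $\sigma\sqrt{\log d}$, however small the weak variance is.

We show that \eqref{eq:conj} becomes true after a correction which does not involve the dimension.
The effective rank equals the \emph{trace} of the covariance of the entries divided by $\sigma^2$.
Let $r_*=v^2/\sigma^2$ be the same ratio with the \emph{largest eigenvalue} in place of the trace. Our main result is
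\begin{equation}\label{eq:intro}
\prob{\|S\|>K\sigma\sqrt{\log(e+r_*)}+t}\le 5\,r\exp\left(-\frac{t^2}{K(\sigma_*^2+Ut)}\right).
\end{equation}
Since $r_*\le r$ and $\sigma_*\le\sigma$, this contains \eqref{eq:minsker} up to absolute constants.
Its Gaussian version shows that \eqref{eq:conj} holds whenever $v=O(\sigma)$.
The proof also gives $\E\|S\|\le(1+o(1))\|S_\free\|$ for Gaussian $S$ as soon as $v=o(\sigma)$ and $\sigma_*\sqrt{\log r}=o(\sigma)$.
Finally, for Gaussian matrices with $v=O(\sigma)$ we determine $\E\|S\|$ up to constants by a dimension-free expression. For independent entries such an expression was found by R.~Lata\l a, R.~van Handel and P.~Youssef \cite{LvHY}.

Section \ref{sec:prelim} collects notation and standard facts. The results are stated and proved in Section \ref{sec:main}, and Section \ref{sec:examples} gives examples. Two estimates adapted from earlier work are proved in the appendix.

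\section{Preliminaries}\label{sec:prelim}

\subsection{Definitions and notation}

We write $\|\cdot\|$, $\|\cdot\|_{\mathrm F}$ and $\|\cdot\|_2$ for the operator, Frobenius and Euclidean norms, and we identify $d\times d$ matrices under the Frobenius inner product with $\R^d\otimes\R^d$.
Functions of symmetric matrices, including indicators such as $\one(A\ge t)$, are defined through the eigenvalues.
The letter $K$ stands for absolute constants and $K_\delta$ for constants depending only on $\delta$. Both may change from line to line.

For a centered, nonzero, symmetric random matrix $S$, set
\begin{gather*}
\sigma^2=\|\E S^2\|,\qquad
\sigma_*^2=\sup_{\|x\|_2=\|y\|_2=1}\E\dotp{Sx}{y}^2,\qquad
v^2=\sup_{\|B\|_{\mathrm F}=1}\E\dotp{S}{B}^2,\\
r=\frac{\tr \E S^2}{\sigma^2},\qquad r_*=\frac{v^2}{\sigma^2},\qquad
\bar\sigma=\sigma\sqrt{\log(e+r_*)} .
\end{gather*}
We write $\sigma(S)$, etc., when several matrices are present.
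Note that $\sigma_*\le\min(\sigma,v)$ and $r_*\le r\le d$, and that $\bar\sigma$ is increasing in both $\sigma$ and $v$.
Thus $\sigma,\sigma_*,v$ and $\bar\sigma$ do not increase when $S$ is compressed to a subspace.
The norm of the free model of $S$ is given by Lehner's formula \cite{Leh}, which may serve as its definition:
\begin{equation}\label{eq:lehner}
\|S_\free\|=\inf_{Z\succ0}\lambda_{\max}\left(Z^{-1}+\E\, SZS\right).
\end{equation}
It satisfies $\sigma\le\|S_\free\|\le2\sigma$; see \cite[Section 2.1]{BBvH}.

We work with real symmetric matrices. A complex Hermitian matrix may be regarded as a real symmetric matrix of twice the size, and rectangular matrices are handled by the Hermitian dilation.

A \emph{polynomial} will mean a polynomial function $\Psi$ of finitely many independent standard Gaussian variables with values in a finite-dimensional Euclidean space. We put $\nm{\Psi}=(\E\|\Psi\|_2^2)^{1/2}$.
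The symbol $\K$ denotes an auxiliary Euclidean space, and $d\times d$ matrices act on $\R^d\otimes\K$ through the first factor.

\subsection{Tools from linear algebra and Gaussian analysis}

A centered symmetric Gaussian matrix can be written as $G=A(g)$, where $g$ is a standard Gaussian vector and $A(h)=\sum_k h_kA_k$ for some fixed symmetric matrices $A_k$.
The first fact restates the definitions.

\begin{fact}\label{fact:norms}
We have $\|A(h)\|\le\sigma_*\|h\|_2$. The map $y\mapsto\sum_kA_ky\otimes e_k$ has norm $\sigma$, and the map $h\mapsto A(h)\in\R^d\otimes\R^d$ has norm $v$.
These two norms are unchanged by taking adjoints or tensor products with an identity.
\end{fact}

\begin{fact}[see \cite{LT,BLM}]\label{fact:conc}
If $\prob{g\in\mathcal A}\ge1/2$, then $\prob{\operatorname{dist}(g,\mathcal A)>R}\le e^{-R^2/2}$.
Moreover, $N=\E\|G\|$ satisfies $N\ge\sigma\sqrt{2/\pi}$, and for $t,\theta\ge0$,
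\[
\prob{\|G\|>N+t}\le e^{-t^2/(2\sigma_*^2)},\qquad
\E e^{\theta\|G\|}\le e^{\theta N+\theta^2\sigma_*^2/2},\qquad
\operatorname{Var}\|G\|\le\sigma_*^2 .
\]
\end{fact}

For $0<\rho<1$ let $T_\rho\Psi(y)=\E\,\Psi(\rho y+\sqrt{1-\rho^2}\,g)$. This operator multiplies Hermite polynomials of degree $q$ by $\rho^q$.

\begin{fact}[see \cite{Jan}]\label{fact:poly}
If $\Psi$ is a polynomial of degree at most $q$, then
\[
\sum_k\nm{\partial_k\Psi}^2\le q\nm{\Psi}^2,\qquad
\nm{T_\rho^{-1}\Psi}\le\rho^{-q}\nm{\Psi},\qquad
(\E\|\Psi\|_2^4)^{1/4}\le3^{q/2}\nm{\Psi}.
\]
If $\Psi$ takes values in $\R^d\otimes\K$, Gaussian integration by parts gives
\begin{equation}\label{eq:ibp}
\E\dotp{A(g)\Psi}{\Psi}=2\sum_k\E\dotp{\partial_k\Psi}{A_k\Psi},\qquad \partial_k=\partial/\partial g_k .
\end{equation}
\end{fact}

\begin{fact}[Stahl's theorem \cite{Sta}]\label{fact:stahl}
For symmetric matrices $H,B$ there is a nonnegative measure $\mu$ on $[-\|B\|,\|B\|]$ such that $\tr e^{H+sB}=\int e^{sy}\,d\mu(y)$ for all real $s$.
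\end{fact}

\section{Main results}\label{sec:main}

We state the inequality for sums of bounded matrices first, and then its Gaussian version, which carries the main difficulty.

\begin{theorem}\label{th:bernstein}
Let $X_1,\dots,X_n$ be independent symmetric random matrices with $\E X_i=0$ and $\|X_i\|\le U$ almost surely, and let $S=\sum_iX_i$. Then for all $t>0$,
\begin{equation}\label{eq:main}
\prob{\|S\|>K\bar\sigma+t}\le5\,r\exp\left(-\frac{t^2}{K(\sigma_*^2+Ut)}\right).
\end{equation}
Moreover, for every $\delta\in(0,1]$,
\begin{equation}\label{eq:mainfree}
\prob{\|S\|>(1+\delta)\|S_\free\|+K_\delta v+t}\le5\,r\exp\left(-\frac{t^2}{K_\delta(\sigma_*^2+Ut)}\right).
\end{equation}
\end{theorem}

\begin{theorem}\label{th:gauss}
For every centered symmetric Gaussian matrix $G$ and every $\delta\in(0,1]$,
\begin{align}
\E\|G\|&\le K\Big(\bar\sigma+\sigma_*\sqrt{\log(er)}\Big),\label{eq:gauss}\\
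\E\|G\|&\le(1+\delta)\|G_\free\|+K_\delta\Big(v+\sigma_*\sqrt{\log(er)}\Big).\label{eq:gaussfree}
\end{align}
\end{theorem}

\begin{remark}
Diagonal matrices with i.i.d.\ entries show that the term $\sigma_*\sqrt{\log(er)}$ is needed. The logarithm in $\bar\sigma$ is needed as well; see Section \ref{sec:optimal}.
Our constants are large, so \eqref{eq:minsker} remains preferable when $\sigma_*$ is close to $\sigma$.
Also, \eqref{eq:gauss} does not contain the bound of \cite{BKN}, since $\kappa$, unlike $v$, is unchanged when $G$ is replaced by $G\otimes I$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{th:bernstein}]
We deduce it from Theorem \ref{th:gauss}. Let $G$ be the centered Gaussian matrix with the same covariance as $S$. The following comparison is due to J.~Tropp \cite{Tro26}.

\begin{lemma}\label{lem:tropp}
If $\theta>0$ and $\gamma=U^{-1}\sqrt{2(e^{\theta U}-\theta U-1)}$, then $\E\tr e^{\pm\theta S}\le\E\tr e^{\gamma G}$.
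\end{lemma}
\begin{proof}
See Appendix \ref{app:tropp}.
\end{proof}

To remove the ambient dimension we use, as in \cite{HKZ,Min}, a function that vanishes to second order at the origin. Following \cite{MTR} we take $\psi(y)=\cosh y-1$.
The ratio $\psi(y)/y^2$ increases with $|y|$. Hence, with $Z=\max(\|G\|,\sigma)$,
\[
\E\,\psi(\theta\|S\|)\le\E\tr\psi(\theta S)\le\E\tr\psi(\gamma G)\le\E\left[\frac{\tr G^2}{2\sigma^2}\,e^{\gamma Z}\right].
\]
Let $N_1=\max(\E\|G\|,\sigma)$. We have $\nm{\tr G^2}\le\sqrt3\,r\sigma^2$, and $\E e^{2\gamma Z}\le2e^{2\gamma N_1+2\gamma^2\sigma_*^2}$ by Fact \ref{fact:conc}.
The Cauchy--Schwarz inequality and the bound $e^y\le2+2\psi(y)$ give
\[
\E e^{\theta\|S\|}\le5\,r\exp\left(\gamma N_1+\gamma^2\sigma_*^2\right).
\]
Take $\theta=t/(8\sigma_*^2+Ut/\delta)$. Then $\theta U\le\delta$, so $\gamma\le\theta e^{\delta/2}\le(1+\delta)\theta$, and by Markov's inequality
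\[
\prob{\|S\|>(1+\delta)N_1+t}\le5\,r\,e^{-\theta t+4\theta^2\sigma_*^2}\le5\,r\exp\left(-\frac{t^2}{16\sigma_*^2+2Ut/\delta}\right).
\]
Now bound $N_1$ by Theorem \ref{th:gauss}. Use $\delta=1$ for \eqref{eq:main}, and $\delta/3$ in place of $\delta$ for \eqref{eq:mainfree}.
This leaves an extra term $b=K_\delta\sigma_*\sqrt{\log(er)}$ in the threshold.
If $t\ge2b$, apply the last display to $t/2$. If $t<2b$, the right-hand sides of \eqref{eq:main} and \eqref{eq:mainfree} exceed $1$ once their constants are large enough.
\end{proof}

\subsection{The Gaussian inequality}

Let $G=A(g)$ and $N=\E\|G\|$. As in \cite{BKN}, we regard $G$ as a multiplication operator on polynomials of low degree. For an integer $p\ge1$, set
\[
E(p)=\max\left\{\E\dotp{G\Psi}{\Psi}:\ \Psi(g)\in\R^d,\ \deg\Psi\le p,\ \nm{\Psi}=1\right\}.
\]
The maximum does not change if $\Psi$ takes values in $\R^d\otimes\K$ and depends on further independent variables, provided that its degree in $g$ is at most $p$.

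\begin{lemma}\label{lem:basic}
\begin{enumerate}[(a)]
\item $\nm{G\Psi}\le E(p)\nm{\Psi}$ if $\deg\Psi\le p-1$.
\item $N\le r^{1/(2p)}E(p)$.
\item $E(p)\le2\sigma\sqrt p$.
\item $E(p)\le\|G_\free\|+2v\sqrt p$.
\end{enumerate}
\end{lemma}
\begin{proof}
By the symmetry $g\mapsto-g$, $E(p)$ is the norm of the compression of $G$ to polynomials of degree at most $p$. This gives (a), and in particular $\sigma\le E(p)$.
Hence $N^{2p}\le\sum_i\nm{G^pe_i}^2\le E(p)^{2p-2}\,r\sigma^2\le rE(p)^{2p}$.
Part (c) follows from Facts \ref{fact:norms} and \ref{fact:poly}. For (d), see Appendix \ref{app:free}.
\end{proof}

Parts (b) and (c), with $p$ of order $\log(er)$, give the classical bound $K\sigma\sqrt{\log(er)}$.
The new point is that the degree can be lowered, at almost no cost, to a multiple of
\[
\ell=\lceil\log(e+r_*)\rceil\ge2 .
\]

\begin{proposition}\label{prop:halving}
There is an absolute constant $\eta_0>0$ with the following property. Let $x$ be a power of $2$, let $p=\ell x$, and assume that
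\[
x^{-1/40}\le\eta\le\eta_0,\qquad \sigma_*\sqrt p\le\eta^2N,\qquad\sigma\sqrt p\le xN .
\]
Then $E(p)\le E(p/2)+30\,\eta N$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{th:gauss}]
Let $\alpha=\min(\eta_0,\delta/100)$. Choose a power of two $x_0=x_0(\delta)$ with $\sum_{i\ge0}(2^ix_0)^{-1/40}\le\alpha/2$. We claim that
\begin{equation}\label{eq:lowdegree}
N\le\max\Big\{(1+\delta)E(\ell x_0),\ \sigma\sqrt{\ell/x_0},\ K_\delta\,\sigma_*\sqrt{\log(er)}\Big\}.
\end{equation}
Assume that $N$ exceeds the last two terms. Let $x_1\ge x_0$ be the smallest power of two with $\ell x_1\ge\alpha^{-1}\log r$.
Since $r_*\le r$, the ratio $\ell x_1/\log(er)$ is bounded in terms of $\delta$.
For the powers of two $x\in(x_0,x_1]$, put
\[
\eta_x=\max\Big\{x^{-1/40},\ \big(\sigma_*\sqrt{\ell x}/N\big)^{1/2}\Big\}.
\]
Both sequences in the braces are geometric, so $\sum_x\eta_x\le\alpha$ if $K_\delta$ is large enough.
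Also, $\sigma\sqrt{\ell x}\le\sqrt{x_0x}\,N\le xN$.
Thus Proposition \ref{prop:halving} applies to each $x$, and Lemma \ref{lem:basic}(b) gives
\[
e^{-\alpha/2}N\le E(\ell x_1)\le E(\ell x_0)+30\,\alpha N .
\]
This proves \eqref{eq:lowdegree}. With $\delta=1$ and Lemma \ref{lem:basic}(c) we obtain \eqref{eq:gauss}.
If $v\le\sigma$, then $\ell=2$, and \eqref{eq:gaussfree} follows from \eqref{eq:lowdegree}, Lemma \ref{lem:basic}(d) and $\sigma\le\|G_\free\|$.
If $v>\sigma$, then $\bar\sigma\le Kv$, and \eqref{eq:gaussfree} follows from \eqref{eq:gauss}.
\end{proof}

\subsection{Halving the degree}

We now prove Proposition \ref{prop:halving}. We start with an optimal polynomial $\Psi(\xi)$ of degree $p$ and rotate $\xi$ into an independent copy $\xi'$ in small steps, as in the argument of Maurey and Pisier \cite{Pis}.
Before each step we modify $\Psi$ so that the step costs almost nothing to first order.
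The modification uses only differentiation and multiplication by polynomials of small degree. At the end, $\Psi$ therefore has small degree in $\xi'$, while $\xi$ has become irrelevant.
The weak variance enters through Lemma \ref{lem:many}, which guarantees that few derivatives are needed.

By scaling we assume that $N=1$. Then
\begin{equation}\label{eq:standing}
\sigma\le2,\qquad v\le e^\ell,\qquad\sigma\sqrt p\le x,\qquad\sigma_*\sqrt p\le\eta^2,\qquad x\ge\eta^{-40}.
\end{equation}
Throughout, $\eta_0$ is taken small enough for the numerical inequalities below to hold. In particular, $x$ is large.
Let $\Omega=\{\|G\|\le2\}$, so that $\prob{\Omega^c}\le e^{-p/(2\eta^4)}$.
By H\"older's inequality and Fact \ref{fact:poly}, every polynomial $\Xi$ of degree at most $3p$ satisfies
\begin{equation}\label{eq:omega}
\nm{\one_{\Omega^c}\Xi}\le e^{-p}\nm{\Xi},\qquad\text{hence}\qquad\nm{\Xi}\le\tfrac32\nm{\one_\Omega\Xi}.
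\end{equation}
Applying this to $G\Xi$, we get
\begin{equation}\label{eq:three}
\nm{G\Xi}\le3\nm{\Xi}\qquad\text{if }\deg\Xi\le2p .
\end{equation}
Set
\[
\tau=E(p/2)\le3,\qquad L=\lceil x^{1/4}\rceil,\qquad\chi(y)=\one(y>\tau+5\eta).
\]
The first lemma shows that a fixed vector is very unlikely to have a noticeable component along the eigenvalues above $\tau+5\eta$.

\begin{lemma}\label{lem:fixed}
For every unit vector $a\in\R^d$, every $c\in[0,1]$ and every fixed symmetric matrix $H$ with $\|H\|\le2\eta$,
\[
\E\|\chi(cG+H)a\|_2^L\le e^{-p/(6\eta)} .
\]
\end{lemma}
\begin{proof}
Put $R=\sqrt p/\eta$, $\tau_1=\tau+4\eta$, $m=p/4$ and $q=\lceil p/(L\eta^2)\rceil$. Then $q\le2p/(L\eta^2)\le p/4$.
For $\|h\|_2\le R$, let
\[
Y_h=cG+H+cA(h),\qquad \hat Y_h=cG\,\one(|G|\le\tau+\eta)+H+cA(h).
\]
Since $\sigma_*R\le\eta$, we have $\|\hat Y_h\|\le\tau_1$. Also, $\|(Y_h-\hat Y_h)b\|_2\le(\tau+\eta)^{1-m}\|G^mb\|_2$ for every vector $b$.
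The identity $Y^q-\hat Y^q=\sum_{j<q}\hat Y^{q-1-j}(Y-\hat Y)Y^j$ therefore gives
\begin{equation}\label{eq:telescope}
\|Y_h^qa\|_2\le\tau_1^q+W,\qquad W=(\tau+\eta)^{-m}\sum_{j=0}^{q-1}\tau_1^{q-j}\sup_{\|h\|_2\le R}\|G^mY_h^ja\|_2 .
\end{equation}

Expand $Y_h^j$ into words in the three letters $cG$, $H$ and $cA(h)$.
In a word with $i$ letters $cA(h)$, replace each of them by the map $y\mapsto c\sum_kA_ky\otimes e_k$, which has norm at most $\sigma$.
The new word does not depend on $h$, and the old one is recovered by contraction with $h^{\otimes i}$, which has norm at most $R^i$.
As $m+j\le p/2$, each factor $G$ multiplies the $L_2$ norm by at most $\tau$, by Lemma \ref{lem:basic}(a). Summing over the words and using $\sigma R\le x/\eta$, we get
\[
\E\sup_{\|h\|_2\le R}\|G^mY_h^ja\|_2\le\tau^m(\tau+2\eta+\sigma R)^j\le\tau^m(\tau_1x^2)^j .
\]
Since $\tau/(\tau+\eta)\le e^{-\eta/4}$, it follows that
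\[
\E W\le\tau_1^q\,x^{3q}e^{-\eta p/16}\le\tau_1^q\,e^{-\eta p/32}\le\tau_1^q/2,
\]
where we used $L\eta^3\ge x^{7/40}\ge192\log x$.

Thus, with probability at least $1/2$, we have $\|Y_h^qa\|_2\le2\tau_1^q$ for all $\|h\|_2\le R$.
But $Y_h=cA(g+h)+H$. By Fact \ref{fact:conc}, $\|(cG+H)^qa\|_2\le2\tau_1^q$ outside an event of probability at most $e^{-R^2/2}$, and then
\[
\|\chi(cG+H)a\|_2\le2\Big(\frac{\tau_1}{\tau_1+\eta}\Big)^q\le2e^{-\eta q/5}.
\]
The expectation in the lemma is therefore at most $2^Le^{-p/(5\eta)}+e^{-p/(2\eta^2)}\le e^{-p/(6\eta)}$.
\end{proof}

A polynomial of degree $2p$ might still be concentrated on those eigenvalues. The next lemma shows that this cannot happen in $L$ tensor factors at once.

\begin{lemma}\label{lem:many}
If $\Xi$ is a polynomial of degree at most $2p$ with values in $\K\otimes(\R^d)^{\otimes L}$, then
\[
\nm{\one_\Omega\,(I_\K\otimes\chi(G)^{\otimes L})\,\Xi}\le e^{-p}\nm{\Xi}.
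\]
\end{lemma}
\begin{proof}
By conditioning and taking coordinates, we may assume that $\Xi$ depends only on $g$ and that $\K=\R$.
Let $\pi(g)=\one_\Omega\,\chi(G)$, and let $\Pi$ be the orthogonal projection in $L_2$ given by multiplication by $\pi^{\otimes L}$.
We bound the norm of the nonnegative operator $Q=\Pi T_\eta\Pi$.

Let $g^{(j+1)}=\eta g^{(j)}+\sqrt{1-\eta^2}\,\zeta^{(j+1)}$, where $g^{(0)},\zeta^{(1)},\zeta^{(2)},\dots$ are independent copies of $g$. This is the stationary reversible chain with transition operator $T_\eta$.
For a unit vector $a$, put $b_j(a)=\pi(g^{(j)})\cdots\pi(g^{(0)})a$.
If $b_j(a)\ne0$, then $H=\eta A(g^{(j)})$ has norm at most $2\eta$.
Applying Lemma \ref{lem:fixed} conditionally on $g^{(0)},\dots,g^{(j)}$, we obtain by induction that $\E\|b_j(a)\|_2^L\le e^{-jp/(6\eta)}$.

Let $\Phi=\varphi(g)\,a_1\otimes\cdots\otimes a_L$, where $|\varphi|\le1$ and the $a_i$ are unit vectors. By H\"older's inequality,
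\[
\E\dotp{Q^j\Phi}{\Phi}=\E\Big[\varphi(g^{(0)})\varphi(g^{(j)})\prod_{i=1}^L\dotp{b_j(a_i)}{a_i}\Big]\le e^{-jp/(6\eta)}\qquad\text{for all }j\ge1 .
\]
Hence $\Phi$ lies in the spectral subspace of $Q$ for the interval $[0,e^{-p/(6\eta)}]$.
Such functions span a dense subspace, so $\|\Pi T_{\sqrt\eta}\|^2=\|Q\|\le e^{-p/(6\eta)}$. By Fact \ref{fact:poly},
\[
\nm{\Pi\Xi}\le e^{-p/(12\eta)}\big\|T_{\sqrt\eta}^{-1}\Xi\big\|_{L_2}\le e^{-p/(12\eta)}\eta^{-p}\nm{\Xi}\le e^{-p}\nm{\Xi}.\qedhere
\]
\end{proof}

We come to the modification that precedes each rotation. Let $g'$ be an independent copy of $g$, and write $G'=A(g')$ and $\partial_k'=\partial/\partial g_k'$.

\begin{lemma}\label{lem:step}
Let $\Psi(g,g')\in\R^d\otimes\K$ be a polynomial of degree at most $3p/2$ with $\nm{\Psi}=1$ and $\lambda:=\E\dotp{G\Psi}{\Psi}\ge\tau+6\eta$.
Then there is a polynomial $\Psi^+(g,g')\in\R^d\otimes\K^+$ with $\nm{\Psi^+}=1$ such that
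\[
\E\dotp{G\Psi^+}{\Psi^+}\ge\lambda-4\eta^2,\qquad\big|\E\dotp{G'\Psi^+}{\Psi^+}\big|\le\eta .
\]
Moreover, $\Psi^+$ is the image of $\Psi$ under a linear differential operator whose coefficients are polynomials of degree at most $\eta p/4$.
\end{lemma}
\begin{proof}
Put $M=xe^\ell$ and $\eps=M^{-20L}$. Then $M\ge\max(2p,v,\eta^{-40})$ and $\log M\le\ell\log x$, so that $e^{-p}\le\eps$.

\medskip\noindent\emph{Step 1: polynomial cutoffs.}
For $i=1,2$, let $f_i(y)$ be the probability that a binomial variable with $D=\lceil72\eta^{-4}\log(1/\eps)\rceil$ trials and success probability $(y+3)/6$ is at least $D\big(\lambda-(i+\frac12)\eta^2+3\big)/6$.
This is a polynomial in $y$ of degree at most $D$. On $[-3,3]$ we have $0\le f_i\le1$ and, by Hoeffding's inequality,
\[
f_i(y)\ge1-\eps\ \text{ if }y\ge\lambda-i\eta^2,\qquad f_i(y)\le\eps\ \text{ if }y\le\lambda-(i+1)\eta^2 .
\]
Write $F_i=f_i(G)$. These matrices do not depend on $g'$.
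No term below contains more than $2L+2$ of them, and by \eqref{eq:standing},
\[
(2L+2)D\le K\eta^{-4}\ell x^{1/2}\log x\le\eta p/4 .
\]
This will give the last claim of the lemma. It also shows that all polynomials below have degree at most $2p$.

On $\Omega$ we have $G-(\lambda-\eta^2)I\preceq3F_1^2$. Hence, by \eqref{eq:omega} and \eqref{eq:three},
\[
\eta^2=\E\dotp{(G-(\lambda-\eta^2)I)\Psi}{\Psi}\le3\nm{F_1\Psi}^2+6e^{-p},
\]
and therefore $\nm{F_1\Psi}\ge1/M$.

\medskip\noindent\emph{Step 2: differentiation.}
Regarding the $A_k$ as elements of $\R^d\otimes\R^d$, define
\[
\Xi_0=\Psi,\qquad\Xi_{j+1}=\sum_k\partial_k'\Xi_j\otimes A_k,\qquad
\Psi_j=\big(F_1\otimes I_\K\otimes F_2^{\otimes2j}\big)\,\Xi_j .
\]
By Facts \ref{fact:norms} and \ref{fact:poly}, $\nm{\Xi_j}\le(v\sqrt{2p})^j\le M^{2j}$. Since the $F_i$ commute with $\partial'_k$,
\[
\Psi_{j+1}=\sum_k\partial_k'\Psi_j\otimes B_k,\qquad\text{where }B_k=F_2A_kF_2 .
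\]
As $\lambda-3\eta^2\ge\tau+5\eta$, on $\Omega$ we have $0\preceq F_2^{\otimes L}\preceq\chi(G)^{\otimes L}+\eps I$, and these matrices commute.
We apply \eqref{eq:omega} to $\Psi_L$ and Lemma \ref{lem:many} to the last $L$ tensor factors of $\Xi_L$, and find
\[
\nm{\Psi_L}\le\tfrac32(e^{-p}+\eps)M^{2L}<M^{-8L}\nm{\Psi_0}.
\]
So there is a first index $j<L$ with $\nm{\Psi_{j+1}}\le M^{-8}\nm{\Psi_j}$, and for this index $\nm{\Psi_j}\ge M^{-8L}$.
The polynomial $\Theta=\Psi_j/\nm{\Psi_j}$ satisfies
\begin{equation}\label{eq:theta}
\Big\|\sum_k\partial_k'\Theta\otimes B_k\Big\|_{L_2}\le M^{-8},\qquad
\nm{\one_\Omega\,\one(G<\lambda-2\eta^2)\Theta}\le\eps M^{10L}\le M^{-10}.
\end{equation}
Here and below, $G$, $G'$, $F_2$ and $A_k$ act on the first factor of $\Theta$.
The second bound and \eqref{eq:omega} imply
\begin{equation}\label{eq:F2}
\nm{(I-F_2)\Theta}\le2M^{-10}.
\end{equation}

\medskip\noindent\emph{Step 3: removing the correlation with $G'$.}
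Let $\Theta_1=\sum_kF_2A_k\Theta\otimes e_k$. By \eqref{eq:ibp},
\[
\E\dotp{G'\Theta}{\Theta}=2\sum_k\E\dotp{\partial_k'\Theta}{F_2A_k\Theta}+2\sum_k\E\dotp{\partial_k'(I-F_2)\Theta}{A_k\Theta}.
\]
Together with Fact \ref{fact:poly} and \eqref{eq:F2}, this gives
\begin{equation}\label{eq:first}
\big|\E\dotp{G'\Theta}{\Theta}\big|\le2\sqrt{2p}\,\big(\nm{\Theta_1}+2\sigma M^{-10}\big)\le2M\nm{\Theta_1}+M^{-3}.
\end{equation}
So $\Theta$ is a good choice if $\Theta_1$ is very small. Otherwise $\Theta_1$ is a good choice. Indeed, by \eqref{eq:ibp} again,
\[
\E\dotp{G'\Theta_1}{\Theta_1}=2\sum_{k,l}\E\dotp{A_kB_lA_k\,\partial_l'\Theta}{\Theta}.
\]
This is a crossing of the type studied in \cite{Tro18,BBvH}.
The linear map $y\otimes B\mapsto\sum_kA_kBA_ky$ from $(\R^d)^{\otimes3}$ to $\R^d$ has norm at most $\sigma v$.
To see this, first contract $y$ and the column index of $B$ with $A_k$. This produces $\sum_kBA_ky\otimes e_k$ and has norm $v$ by Fact \ref{fact:norms}. Then apply $z\otimes e_k\mapsto A_kz$, which has norm $\sigma$.
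The first bound in \eqref{eq:theta} now yields
\begin{equation}\label{eq:second}
\big|\E\dotp{G'\Theta_1}{\Theta_1}\big|\le2\sigma vM^{-8}\le4M^{-7}.
\end{equation}
We cover both cases with a direct sum:
\[
\Psi^+=\frac{\Theta\oplus M^2\Theta_1}{(1+M^4\nm{\Theta_1}^2)^{1/2}} .
\]
By \eqref{eq:first} and \eqref{eq:second},
\[
\big|\E\dotp{G'\Psi^+}{\Psi^+}\big|\le\frac{2M\nm{\Theta_1}}{1+M^4\nm{\Theta_1}^2}+5M^{-3}\le M^{-1}+5M^{-3}\le\eta .
\]
Finally, let $P=\one_\Omega\,\one(G\ge\lambda-3\eta^2)$. From \eqref{eq:omega}, \eqref{eq:theta} and the factor $F_2$ in $\Theta_1$, we have
$\nm{(I-P)\Psi^+}\le e^{-p}+M^{-10}+M^2\eps\sigma\le3M^{-10}$.
Since $(G-(\lambda-3\eta^2)I)P\succeq0$, inequality \eqref{eq:three} gives
\[
\E\dotp{(G-(\lambda-3\eta^2)I)\Psi^+}{\Psi^+}\ge-6\nm{(I-P)\Psi^+}\ge-\eta^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:halving}]
Let $\xi,\xi'$ be independent standard Gaussian vectors, $J=\lceil1/\eta\rceil\le2/\eta$ and $\beta=\pi/(2J)\le2\eta$. For $0\le i\le J$, the vectors
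\[
g^{(i)}=\cos(i\beta)\,\xi+\sin(i\beta)\,\xi',\qquad g'^{(i)}=-\sin(i\beta)\,\xi+\cos(i\beta)\,\xi'
\]
are independent and standard Gaussian. Moreover, $g^{(i+1)}=\cos\beta\,g^{(i)}+\sin\beta\,g'^{(i)}$ and $g^{(J)}=\xi'$.

Let $\Psi^{(0)}(\xi)$ attain $E(p)$. Given $\Psi^{(i)}$, put $\lambda_i=\E\dotp{A(g^{(i)})\Psi^{(i)}}{\Psi^{(i)}}$.
Stop if $i=J$ or $\lambda_i<\tau+6\eta$. Otherwise, apply Lemma \ref{lem:step} in the variables $(g^{(i)},g'^{(i)})$ and let $\Psi^{(i+1)}=(\Psi^{(i)})^+$.
Differentiation increases neither the total degree nor the degree in $\xi'$, and $J\eta p/4\le p/2$.
So every $\Psi^{(i)}$ has total degree at most $3p/2$, as the lemma requires, and degree at most $p/2$ in $\xi'$.
Since $\lambda_i\le3$,
\[
\lambda_{i+1}\ge(\lambda_i-4\eta^2)\cos\beta-\eta\sin\beta\ge\lambda_i-12\eta^2 .
\]
When we stop, $\lambda_i\le\tau+6\eta$. For $i=J$ this holds because $\lambda_J\le E(p/2)=\tau$. Therefore
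$E(p)=\lambda_0\le\tau+6\eta+12J\eta^2\le\tau+30\eta$.
\end{proof}

\subsection{Two-sided bounds and operators on a Hilbert space}

Inequality \eqref{eq:main} holds for self-adjoint operators on a separable Hilbert space whenever $\tr\E S^2<\infty$.
Indeed, let $P_j$ be finite rank projections increasing to the identity. Then $\|P_jSP_j\|\uparrow\|S\|$ and $\sigma(P_jSP_j)\to\sigma$, while compression does not increase $\bar\sigma$, $\sigma_*$, $U$ or $\tr\E S^2$.

In the Gaussian case the trace can be dispensed with. Define
\[
s_j=\min_{\dim F<j}\sigma_*\big(P_{F^\perp}GP_{F^\perp}\big),\qquad\Lambda=\max_{j\ge1}s_j\sqrt{\log(j+1)},
\]
where $F$ ranges over subspaces and $P_{F^\perp}$ is the projection onto $F^\perp$.
Thus $s_1=\sigma_*$, and $s_j^2$ is the weak variance that remains after the best removal of $j-1$ directions.

\begin{theorem}\label{th:twosided}
For every centered symmetric Gaussian matrix $G$,
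\[
K^{-1}(\bar\sigma+\Lambda)\le\E\|G\|+\bar\sigma\le K(\bar\sigma+\Lambda).
\]
In particular, $\E\|G\|$ and $\sigma+\Lambda$ agree up to a factor $K\sqrt{\log(e+r_*)}$.
\end{theorem}

\begin{remark}
If the entries $G_{ab}$, $a\le b$, are independent, then $r_*\le2$ and $s_j^2\le2\max_{a,b\ge j}\E G_{ab}^2$ for any ordering of the indices.
We thus recover the sharp upper bound on the operator norm from \cite{LvHY}. The block decomposition below is modeled on the one in that paper.
\end{remark}

\begin{proof}
\emph{Upper bound.} Assume that $\bar\sigma+\Lambda=1$, and let $n_k=2^{4^k}$.
We construct projections $0=P_0\preceq P_1\preceq\cdots$, with $Q_k=I-P_k$, such that
\begin{equation}\label{eq:flags}
\operatorname{rank}P_k\le3n_k,\qquad\sigma_*^2(Q_kGQ_k)\le\frac1{\log n_k},\qquad\big\|Q_{k+1}\E[GP_kG]\,Q_{k+1}\big\|\le\frac3{n_k^3}.
\end{equation}
Let the range of $P_{k+1}$ be spanned by the range of $P_k$, an optimal subspace for $s_{n_{k+1}}$, and the $\min(d,n_{k+1})$ leading eigenvectors of $\E[GP_kG]$.
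The trace of this matrix is at most $3n_k$ and $n_{k+1}=n_k^4$, so \eqref{eq:flags} holds. Eventually $P_k=I$.
With $\Delta_k=P_k-P_{k-1}$ for $k\ge1$, write
\[
G=H+Y+Y^\top,\qquad H=\sum_{|k-l|\le1}\Delta_kG\Delta_l,\qquad Y=\sum_kQ_{k+1}G\Delta_k .
\]

The block $G_k=(\Delta_k+\Delta_{k+1})G(\Delta_k+\Delta_{k+1})$ acts in dimension at most $3n_{k+1}$, and its weak variance is at most $1/\log n_{k-1}$.
By Theorem \ref{th:gauss}, $\E\|G_k\|\le K$. By Fact \ref{fact:conc}, $\sum_k\operatorname{Var}\|G_k\|\le K$. Hence $\E\max_k\|G_k\|\le K$.
Now $H$ is a combination of three block diagonal matrices,
\[
H=\sum_{k\text{ odd}}G_k+\sum_{k\text{ even}}G_k-\sum_{k\ge2}\Delta_kG\Delta_k,
\]
so $\E\|H\|\le K$ and $\sigma(H)\le3$.

By \eqref{eq:flags}, $\|\E YY^\top\|\le\sum_{k\ge1}3n_k^{-3}\le1$. The triangle inequality for the norm $Z\mapsto\|\E Z^\top Z\|^{1/2}$, applied to $Y=G-H-Y^\top$, gives $\|\E Y^\top Y\|\le25$.
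Take an orthonormal basis $(u_i)$ adapted to the $\Delta_k$, and let $\Sigma_i$ be the covariance of $Yu_i$.
If $u_i$ is in the range of $\Delta_k$, then $\tr\Sigma_i\le1$ and $\|\Sigma_i\|\le3n_k^{-3}$. Thus $\sum_i\|\Sigma_i\|_{\mathrm F}\le\sum_k3n_k(3n_k^{-3})^{1/2}\le K$.
The formula for the variance of a Gaussian quadratic form gives $\operatorname{Var}\dotp{Yu_i}{Yu_j}\le2\tr(\Sigma_i\Sigma_j)\le2\|\Sigma_i\|_{\mathrm F}\|\Sigma_j\|_{\mathrm F}$.
Therefore $\E\|Y^\top Y-\E Y^\top Y\|_{\mathrm F}^2\le K$, and $\E\|Y\|\le K$.

\emph{Lower bound.} Fix $j$ with $s_j>0$. Choose successively $\lceil j/2\rceil$ pairs of unit vectors $x_i,y_i$, each pair orthogonal to all earlier ones, such that $\zeta_i=\dotp{Gx_i}{y_i}$ has variance at least $s_j^2$.
The matrices $y_ix_i^\top$ are orthonormal, so the covariance $C$ of $(\zeta_i)$ satisfies $\|C\|\le v^2$ and $\sum_lC_{il}^2\le v^2C_{ii}$.
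If $\E(\zeta_i-\zeta_l)^2<s_j^2$, then $C_{il}>C_{ii}/2$. For a given $i$, this happens for at most $4v^2/s_j^2$ indices $l$.
So at least $js_j^2/(8v^2)$ of the $\zeta_i$ are $s_j$-separated in $L_2$. By Sudakov's minoration \cite{LT},
\[
s_j\sqrt{\log(j+1)}\le K\,\E\|G\|+s_j\sqrt{\log(16v^2/s_j^2)} .
\]
The last term is at most $K\bar\sigma$, because $s_j\le\sigma$ and $\bar\sigma$ is increasing in $\sigma$.
The final claim of the theorem follows from $\sigma\le K\,\E\|G\|$.
\end{proof}

\begin{corollary}
Let $(G_{ab})_{a,b\ge1}$ be an infinite symmetric array of centered jointly Gaussian variables, and let $G^{(d)}$ be its $d\times d$ corner.
Assume that the covariance of the entries is a bounded operator, that is, $\sup_dv(G^{(d)})<\infty$. If
\[
\sup_d\big(\sigma(G^{(d)})+\Lambda(G^{(d)})\big)<\infty,
\]
then the array almost surely defines a bounded operator on $\ell_2$. Otherwise, it almost surely does not.
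\end{corollary}
\begin{proof}
By the Gaussian zero-one law and Fernique's theorem \cite{LT}, $\sup_d\|G^{(d)}\|$ is almost surely finite if $\sup_d\E\|G^{(d)}\|<\infty$, and almost surely infinite otherwise. Apply Theorem \ref{th:twosided} and the bound $\sigma(G^{(d)})\le K\,\E\|G^{(d)}\|$.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Summands of low rank}

Suppose that each $X_i$ has rank at most $k$. Then $(\tr X_iB)^2\le k\|X_iB\|_{\mathrm F}^2$ for every matrix $B$. Taking expectations and summing over $i$ gives $r_*\le k$, in any dimension.
Integrating \eqref{eq:main}, we obtain
\[
\E\Big\|\sum_{i=1}^nX_i\Big\|\le K\Big(\sigma\sqrt{\log(k+1)}+\sigma_*\sqrt{\log(er)}+U\log(er)\Big).
\]
In the same way, Theorem \ref{th:twosided} determines the expected norm of every Gaussian series whose coefficients have rank at most $k$, up to a factor $K\sqrt{\log(k+1)}$.

\subsection{Sums of commuting Wigner matrices}\label{sec:optimal}

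This is the type of example used in \cite[Section 8]{BBvH} to disprove \eqref{eq:conj}.
Let $W_1,\dots,W_m$ be independent symmetric $n\times n$ matrices with independent $N(0,1/n)$ entries on and above the diagonal. Let $W_i$ act on the $i$-th factor of $(\R^n)^{\otimes m}$, and put $G=m^{-1/2}\sum_iW_i$.
Then $\sigma=1$ and $r=n^m$.
A partial trace of $yx^\top$, with $x,y$ unit vectors, has Frobenius norm at most $1$, so $\sigma_*^2\le2/n$.
The largest eigenvalues of the $W_i$ add up, so $\E\|G\|\ge\sqrt m$ when $n$ is large.

Given a constant $K_0$, fix $n$ so large that $K_0\sigma_*\sqrt{\log(er)}\le\sqrt m/2$ for all $m$.
The covariance of $G$ has rank at most $mn^2$, so $n^{m-2}/m\le r_*\le n^m$. As $m\to\infty$, we have $r_*\to\infty$ and
\[
\E\|G\|-K_0\,\sigma_*\sqrt{\log(er)}\ge\frac{\sqrt m}2\ge\frac{\sigma\sqrt{\log r_*}}{2\sqrt{\log n}} .
\]
Hence $\sqrt{\log(e+r_*)}$ in \eqref{eq:gauss} cannot be replaced by a function of $r_*$ that is $o(\sqrt{\log r_*})$, whatever the constant in front of the second term.

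For $m=2$ we have $r_*\le4$, and \eqref{eq:gauss} gives the correct order $\E\|G\|\le K$.
In this case the parameter of \cite{BKN} satisfies $\kappa^2\ge d^{-1}\sum_{k,l}\tr(A_kA_lA_kA_l)\ge1/2$, so the general bounds quoted in the introduction give no better than order $\sqrt{\log n}$.

\appendix

\section{Proof of Lemma \ref{lem:tropp}}\label{app:tropp}

The argument is that of \cite{Tro26}. Fix a symmetric matrix $H$ and put $\varphi_B(s)=\tr e^{H+sB}$.
Then $\varphi_B'(0)$ is linear in $B$ and $\varphi_B''(0)$ is a quadratic form in $B$.
Let $\Gamma_i$ be independent centered Gaussian matrices with the same covariances as the $X_i$, so that $\E\varphi''_{X_i}(0)=\E\varphi''_{\Gamma_i}(0)$.
For $|y|\le U$ we have $e^{\theta y}\le1+\theta y+\gamma^2y^2/2$, and for all $y$ we have $1+\gamma^2y^2/2\le\cosh(\gamma y)$.
Integrating these inequalities against the measures from Fact \ref{fact:stahl} gives
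\[
\E\varphi_{X_i}(\theta)\le\tr e^H+\frac{\gamma^2}2\,\E\varphi_{X_i}''(0)\le\E\,\frac{\varphi_{\Gamma_i}(\gamma)+\varphi_{\Gamma_i}(-\gamma)}2=\E\varphi_{\Gamma_i}(\gamma).
\]
Now replace $\theta X_i$ by $\gamma\Gamma_i$ one index at a time, conditioning on the other summands. The same argument applies to $-S$.

\section{Proof of Lemma \ref{lem:basic}(d)}\label{app:free}

We adapt the method of \cite[Section 4]{BKN}. Given $Z\succ0$ and $s>0$, let $W=(Z^{-1}+sI)^{-1}$, so that $W\preceq Z$ and $\|W\|\le1/s$.
Let $\Psi$ have degree at most $p$ and $\nm{\Psi}=1$. Put $\Xi=\sum_kA_k\partial_k^*\Psi$, where $\partial_k^*=g_k-\partial_k$ is the adjoint of $\partial_k$. By \eqref{eq:ibp},
\[
\E\dotp{G\Psi}{\Psi}=2\,\E\dotp{\Xi}{\Psi}\le\E\dotp{W^{-1}\Psi}{\Psi}+\E\dotp{W\Xi}{\Xi}.
\]
The relation $\partial_l\partial_k^*=\delta_{kl}+\partial_k^*\partial_l$ gives
\[
\E\dotp{W\Xi}{\Xi}=\sum_k\E\dotp{A_kWA_k\Psi}{\Psi}+\sum_{k,l}\E\dotp{WA_k\partial_l\Psi}{A_l\partial_k\Psi}.
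\]
With $C_{abc}=\sum_k(W^{1/2}A_k)_{ab}(\partial_k\Psi)_c$, the last sum equals $\E\sum C_{abc}C_{acb}$. This is at most $\E\sum C_{abc}^2\le v^2p/s$, by Facts \ref{fact:norms} and \ref{fact:poly}. Hence
\[
E(p)\le\lambda_{\max}\Big(Z^{-1}+\sum_kA_kZA_k\Big)+s+\frac{v^2p}s .
\]
Take $s=v\sqrt p$ and use \eqref{eq:lehner}.

\end{document}
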